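# Connected Subspace Clustering with Diagonal Neighbors: Hardness, an Approximation Scheme, and a Constant Factor for Any Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many spatial analyses begin by dividing a map into contiguous regions of similar measurements. *Connected subspace clustering* formalizes this step: partition $n$ points into $k$ clusters, each connected in a given graph, so as to minimize the squared distances to the clusters' best-fit $m'$-dimensional affine subspaces. On grids with holes, the case arising in sea level geodesy, the problem is hard to approximate within a polynomial factor and has so far been treated by heuristics.

We give approximation algorithms for grids in which cells sharing a corner count as neighbors. Let $k$, $m'$, $\varepsilon$ and the number of holes be fixed. In polynomial time we compute exactly $k$ disjoint connected clusters whose cost, after ignoring $\varepsilon n$ points, is at most $1+\varepsilon$ times the optimum. The data and the shapes of the holes are arbitrary, and any number of well-separated holes is allowed. Ignoring points is necessary: otherwise no finite factor is achievable unless P = NP, even for three clusters on a square grid. On square grids we also approximate the explained variance within an absolute constant factor, up to an arbitrarily small additive error, in time polynomial in both $n$ and $k$. Both algorithms rest on a lemma that connects densely packed clusters inside a small block of the grid.

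## 1 Introduction

A side constraint can change the complexity of a clustering problem completely. Connectivity is a prominent example. In *connected clustering* [12], the input includes a graph on the points, and every cluster must induce a connected subgraph. While $k$-median has constant-factor approximations, its connected version is NP-hard to approximate within $n^{1-\varepsilon}$ [9].

Applications usually supply very special graphs. Satellite products, climate fields and images live on grids from which some cells have been masked out. Each cell carries a long vector, and the regions found are then analyzed by principal component analysis (PCA). This led Hillebrand et al. [15] to *connected subspace clustering*, where a cluster pays the reconstruction error of its own PCA. They proved hardness of approximation within $n^{1/2-\varepsilon}$ on grids with holes, and designed a heuristic that performs well on sea level data.

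Their work leaves a basic question: can an efficient algorithm guarantee connected regions of a grid that describe the data nearly as well as the best ones? We show that it can, provided that diagonal cells are neighbors and that not too many holes lie close together.

### 1.1 Our Contributions

*(i)* For every fixed $k$ and $m'$, we give a polynomial-time $(1+\varepsilon)$-approximation that leaves an $\varepsilon$ fraction of the points out of the objective (Theorem 2.4). The number of clusters, their disjointness and their connectivity are respected exactly. For bounded data, this is an additive approximation scheme for the full objective.

*(ii)* For square grids and $k$ part of the input, we give a constant-factor approximation of the explained variance, up to an arbitrarily small additive error (Theorem 2.5).

*(iii)* We show that the guarantee in (i) becomes NP-hard to achieve if no point may be ignored, and also if the graph is arbitrary (Theorem 2.3).

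*(iv)* We prove the routing lemma behind both algorithms (Lemma 3.2). Almost the entire border of a block may be colored arbitrarily, and all colors can still be connected inside it.

### 1.2 Application

In sea level geodesy, the connectivity graph is a latitude–longitude grid on a cylinder with the land cells removed. The number of regions and of principal components is small compared with the number of cells. The framework of [15] allows either four or eight neighbors per cell, and its experiments use four. Theorem 2.4 covers the eight-neighbor choice, including the cylinder, irregular coastlines and straits of width one. If the time series are normalized to unit length, the mean squared reconstruction error is within any prescribed constant of the optimum.

These are results about approximability. Our constants are far too large for present-day altimetry grids, and we report no experiments.

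### 1.3 Related Work

*Disjoint connected clusters:* For connected $k$-median on general graphs, an $O(n\log^2k)$-approximation nearly matches the hardness bound [9]. Exact algorithms exist for trees [9] and for bounded treewidth [10]. The reduction for grids in [15] uses four neighbors, and its numbers of clusters and holes are unbounded. We know of no earlier guarantee for connected $k$-median, $k$-means or subspace clustering with disjoint clusters that exploits grid structure.

*Overlapping clusters:* If clusters may share vertices, connected $k$-median has an $O(k^2\log n)$-approximation [9]. A polylogarithmic bicriteria approximation was obtained in [5] from a configuration LP. We use a packing LP of the same type.

*Planar decompositions:* Our layering follows the shifting technique of Baker [1] and its contraction form due to Klein [17]. Contracting a layer works well for one connected structure. With several clusters, all of them may rely on the same contracted layer, and the difficulty is to separate them again.

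*Routing in meshes:* Kleinberg and Tardos [18] approximate edge-disjoint paths on meshes within a constant, using randomized rounding and subgrids that act as crossbars. The closest relative of Section 4 is the $O((\log\log n)^2)$-approximation of Henzinger and Leonardi [14] for edge-disjoint multicast trees on meshes.

*Non-crossing structures:* With four neighbors, clusters cannot cross. The resulting obstacles to local rerouting of three or more colors are discussed in [2].

## 2 Problem Definition, Hardness and Algorithmic Overview

The input is a connected graph $G=(V,E)$ with $n\ge 2$ vertices, each carrying a point of $\mathbb R^m$, together with integers $k\le n$ and $m'<m$. We identify vertices with their points and write $P$ for the multiset of points. Let $\mu$ be its centroid, $\Delta$ its diameter, and $\operatorname{Var}(P)=\sum_{x\in P}\|x-\mu\|^2$. We count arithmetic operations and treat eigendecomposition as a polynomial-time primitive.

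**Definition 2.1 (Connected $m'$-subspace $k$-clustering [15]).** A clustering is *feasible* if it partitions $V$ into $k$ nonempty connected sets $C_1,\dots,C_k$. Its *cost* is $\sum_i\min_{S}\sum_{x\in C_i}d(x,S)^2$, where $S$ ranges over the affine subspaces of dimension $m'$. The minimum cost is $\mathrm{OPT}$. The *explained variance* of a clustering is $\operatorname{Var}(P)$ minus its cost.

**Definition 2.2 (Eight-neighbor grid with holes).** Let $V$ be a set of $n$ cells of the cylinder $\mathbb Z_N\times\mathbb Z$, where $N\le n+1$. Two cells of $V$ are adjacent if they share a side or a corner. Cells outside $V$ are *land*. A set of cells is *side-connected* if it is connected through shared sides, and a *hole* is a maximal side-connected set of land cells, bounded or not. Link two holes if their $\ell_\infty$-distance is at most $\omega$. The connected components under these links are the *$\omega$-archipelagos*.

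Subgraphs of the ordinary grid are the special case in which some column consists of land.

We use one observation throughout. Given at most $k$ disjoint nonempty connected sets, each with a subspace, we can *complete* them to a feasible clustering. First grow the sets until they cover $V$. Then split off leaves of spanning trees until there are $k$ sets, letting each new set inherit its subspace.

### 2.1 Hardness

The following theorem shows which guarantees one can hope for. Its proof is in Appendix A.1.

**Theorem 2.3.** *Unless P = NP, no polynomial-time algorithm achieves a finite approximation factor in either of the following settings.*

*(a) $G$ is a full square grid with eight neighbors, $k=3$ and $m'=1$.*

*(b) $G$ is arbitrary, $k=2$, $m'=1$, and the algorithm may ignore the cost of $n/100$ points.*

### 2.2 Approximation Guarantees

**Theorem 2.4.** *There is an absolute constant $\alpha$ with the following property. Let $0<\varepsilon\le1$, and let $G$ be an eight-neighbor grid with holes in which every $(\alpha k\varepsilon^{-1}\log n)$-archipelago has at most $h$ holes. In time*
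$$n^{O\left((hk^2\log(2k)+k(m'+1)^2)/\varepsilon^2\right)}\operatorname{poly}(m),$$
*a deterministic algorithm computes a feasible clustering $C_1,\dots,C_k$, affine $m'$-dimensional subspaces $S_1,\dots,S_k$, and a set $X\subseteq V$ such that*
$$\sum_{i=1}^k\sum_{x\in C_i\setminus X}d(x,S_i)^2\le(1+\varepsilon)\mathrm{OPT},\qquad |X|\le\varepsilon n,\qquad \sum_{x\in X}\|x-\mu\|^2\le\varepsilon\operatorname{Var}(P).$$
*The cost of the clustering on all points is at most $(1+\varepsilon)\mathrm{OPT}+\varepsilon n\Delta^2$. With $m'+1$ dimensions per cluster, it is at most $(1+\varepsilon)\mathrm{OPT}+\varepsilon\operatorname{Var}(P)$.*

One may always take $h$ to be the total number of holes. If the holes are pairwise far apart, then $h=1$ regardless of their number.

**Theorem 2.5.** *There is an absolute constant $\gamma>0$ with the following property. Let $G$ be a full square grid with eight neighbors, $m'\ge1$ and $0<\varepsilon\le1$. For every $k$, a randomized algorithm with running time $n^{O(m'^2/\varepsilon^2)}\operatorname{poly}(m)$ computes a feasible clustering whose expected explained variance is at least $\gamma\,(\operatorname{Var}(P)-(1+\varepsilon)\mathrm{OPT})$.*

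### 2.3 Algorithmic Framework

Both algorithms start from a finite list of subspaces. Such lists are known from $k$-means [16] and projective clustering [8]. Appendix A.2 proves the form we need.

**Lemma 2.6.** *In time $n^{O((m'+1)^2/\varepsilon^2)}\operatorname{poly}(m)$ one can compute a list of $n^{O((m'+1)^2/\varepsilon^2)}$ affine $m'$-dimensional subspaces, each meeting the convex hull of $P$, with the following property. For every nonempty $C\subseteq P$, some listed subspace has cost on $C$ at most $1+\varepsilon$ times that of the best-fit subspace.*

It remains to assign cells to subspaces. For Theorem 2.4 we set aside a few thin regions of open water, called *hubs*, and let all clusters share them. This relaxed problem has logarithmic treewidth and can be solved exactly. We then replace the sharing by disjoint paths. There is not always room for all of them, so some branches of the clusters must be cut, and we show that these can be chosen light. For Theorem 2.5 we round a linear program and use the same routing tool on a quadtree adapted to the rounded solution.

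## 3 An Approximation Scheme for Connected Subspace Clustering

We first state the algorithm (Sec. 3.1) and prove the routing lemma (Sec. 3.2). We then analyze the choice of hubs (Sec. 3.3), the relaxed problem (Sec. 3.4) and the repair step (Sec. 3.5).

### 3.1 Basic Algorithm

We solve the assignment problem for arbitrary costs. An *assignment* is a partition $C_1,\dots,C_k$ of $V$ in which each part is connected or empty. We call the index $i$ the *color* of $C_i$. Set
$$q=240k,\qquad L=2k+\lceil 2q\varepsilon^{-1}\log_2n\rceil,\qquad W=240L,\qquad p=\lceil2/\varepsilon\rceil .$$

**Theorem 3.1.** *Let $G$ be an eight-neighbor grid with holes whose $8W$-archipelagos have at most $h$ holes each. Given costs $c_1,\dots,c_k:V\to\mathbb R_{\ge0}$ and weights $\nu:V\to\mathbb R_{\ge0}$, one can compute in time $n^{O(hk^2\log(2k)/\varepsilon^2)}$ an assignment $C_1,\dots,C_k$ and a set $X$ with $\nu(X)\le\varepsilon\nu(V)$ such that*
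$$\sum_i c_i(C_i\setminus X)\le\sum_i c_i(C_i^*)$$
*for every assignment $C_1^*,\dots,C_k^*$.*

**Algorithm 1: Connected assignment**

1. Choose hubs of total weight at most $\varepsilon\nu(V)/2$.
2. Solve the relaxed problem, in which all colors may share the hubs.
3. Cut light branches until every block of every hub has free border cells near its corners.
4. Connect each color inside each block.
5. Grow the resulting sets until they cover $V$.

*Proof of Theorem 2.4 from Theorem 3.1.* We may assume $\operatorname{Var}(P)>0$. Let $\nu(x)=1/n+\|x-\mu\|^2/\operatorname{Var}(P)$, so that $\nu(V)=2$. For every $k$-tuple from the list of Lemma 2.6, apply Theorem 3.1 with accuracy $\varepsilon/2$ and $c_i(x)=d(x,S_i)^2$. Keep the result with the smallest cost outside $X$, and complete it. One of the tuples has cost at most $(1+\varepsilon)\mathrm{OPT}$ on an optimal clustering, which gives the three displayed bounds.

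Each point of $X$ is within distance $\Delta$ of its subspace, which gives the bound on the full cost. If we replace $S_i$ by the affine hull of $S_i\cup\{\mu\}$, then $x$ costs at most $\|x-\mu\|^2$, which gives the last bound. ∎

Theorem 3.1 also gives an ordinary approximation scheme for maximizing $\sum_iw_i(C_i)$ with nonnegative profits $w_i$. Take $\nu=\max_jw_j$ and $c_i=\nu-w_i$. The loss is at most $\varepsilon\nu(V)$, and $\nu(V)$ is at most $k$ times the optimum.

### 3.2 Establishing Connectivity Inside a Block

Consider a rectangle $Q=\{0,\dots,a-1\}\times\{0,\dots,b-1\}$ of cells. Its *ring* $t$ consists of the cells at distance $t$ from the border, so ring $0$ is the border itself. We split each ring into four *arms*. The top arm consists of the cells $(x,t)$ with $t\le x\le a-2-t$, and $x$ is the *position* of such a cell. The other arms and their positions are defined by rotating $Q$, so that positions increase clockwise. Position $x$ in ring $t$ is adjacent to those of the positions $x-1,x,x+1$ that exist on the same arm of ring $t+1$.

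The first $L$ and the last $L$ positions of the four arms of ring $0$ form eight *end zones*.

**Lemma 3.2 (Block lemma).** *Let $k\ge1$, $q=240k$, $L\ge q$ and $W=240L$ be integers, and let $Q$ have both side lengths in $[W,3W]$. Suppose that some border cells, called terminals, have colors from $\{1,\dots,k\}$, and that each end zone contains at least $q$ cells that are not terminals. Then one can color cells of $Q$ off the border, in polynomial time, so that every nonempty color class is connected.*

Some free cells are necessary. If the whole border is colored and equal colors are at distance at least three, then every terminal that has to be connected needs its own cell of ring $1$. But ring $1$ is eight cells shorter than ring $0$.

*Proof.* Place a token on each terminal. We move the tokens inward one ring at a time, and each token gives its color to the cells it visits. No cell is visited by two tokens. We maintain that every terminal is joined by a path of its color to some current token. A position without a token in the current ring is a *vacancy*.

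A *standard step* moves to the next ring as follows. On each arm, tokens before the first vacancy increase their position by one, tokens after the last vacancy decrease it by one, and all other tokens keep it. If the arm has at least two vacancies, the tokens land on distinct positions of the shorter arm. The first and last vacancies disappear, and the others keep their positions.

Two tokens in consecutive positions can also exchange positions while moving inward, by using the two diagonals of a $2\times2$ square. The same holds for a token and a vacancy. Odd–even transposition sort orders $s$ items in $s$ rounds of disjoint adjacent exchanges [19]. Hence we can sort $s$ consecutive positions by color within $s$ rings, treating vacancies as color $0$.

*Stage 1: thinning.* Make $q$ standard steps. By assumption they use only vacancies in the end zones, so they do not affect positions between the zones. Divide those positions into windows of length $q$, leaving fewer than $q$ positions over on each arm. Sort every window during the same $q$ steps. Tokens of one color in one window are now consecutive, and we discard all but one of them. The arms have total length at most $12W$, so the number $s$ of remaining tokens satisfies
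$$s\le 8L+4q+\frac{12kW}{q}\le\frac W{20}+\frac W{20}=\frac W{10}.$$

*Stage 2: gathering.* Number the tokens $0,\dots,s-1$ clockwise, starting at position $W/2$ of the top arm. For $i=0,\dots,s-1$, make a standard step and then let token $i$ walk counterclockwise along the current ring to position $W/2+i$ of the top arm.

During this stage the ring number is at most $q+s$, so every arm has more than $s+2$ positions and standard steps are possible. A token moved sideways by a standard step is within $s$ positions of an end of its arm. On the top arm, its position before and after the step is therefore at most $q+2s<W/2$, or at least $W-2-q-2s>W/2+s$. Thus standard steps preserve the numbering and do not disturb the tokens already gathered. In particular, token $i$ meets no other token on its walk.

*Stage 3: sorting.* Sort the $s$ gathered tokens within $s$ further rings. Their positions stay on the top arm, because $q+2s<W/2$ and $W/2+s<W-2-q-2s$. All tokens of one color are now consecutive, so each color class is connected. ∎

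### 3.3 Choosing the Hubs

If $N<6W$, we use no hubs. Bags consisting of two consecutive rows then give a tree decomposition of $G$ of width $O(W)$. Assume from now on that $N\ge6W$.

Cover the rows containing $V$ by strips of height $W$. Divide the cylinder into an even number, at least six, of vertical strips. All have width $W$, except that one may have any width in $[W,3W)$. The intersections of the strips are the *blocks*.

In each row of blocks, pair consecutive blocks into *bricks*, shifting the pairing by one block from row to row. Regard everything above the blocks as one more brick, the *north pole*, and everything below as the *south pole*. Two bricks are adjacent if they share a side of a block. The resulting brick graph is a triangulation of the sphere, and non-adjacent bricks are at distance at least $W$.

A brick is *open* if it contains no land, and *closed* otherwise. Its *level* is the minimum number of open bricks on a path from it to the north pole, counting the brick itself. *Select* all open bricks whose level is congruent to $j$ modulo $p$, where $j$ is chosen to minimize their total weight. This weight is at most $\nu(V)/p\le\varepsilon\nu(V)/2$.

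The connected components of the selected bricks are the *hubs*, and those of the remaining bricks are the *pieces*. A cell of a hub belongs to its *rim* if it shares a side or corner with a cell outside the hub, and to its *core* otherwise. Rim cells lie on the borders of their blocks, and each is adjacent to a core cell. The core of a hub is side-connected.

Construct $G'$ from $G$ as follows. Delete all cores. For each hub $H$ and color $i$, add a vertex $z_{H,i}$ adjacent to all rim cells of $H$.

**Lemma 3.3.** *A tree decomposition of $G'$ of width $O(kphW)=O(hk^2\varepsilon^{-2}\log n)$ can be computed in polynomial time.*

*Proof.* We first show that hubs and pieces, joined when adjacent, form a tree. In each triangle of the brick graph that has both selected and unselected corners, join the midpoints of the two mixed edges. This gives disjoint closed curves on the sphere, whose complementary regions correspond to the hubs and pieces. The claim follows from the Jordan curve theorem. Root the tree at the piece containing the north pole.

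Let $B$ be a brick of a piece $Y$, and take a path from $B$ to the north pole that attains the level of $B$. The levels of successive open bricks on this path decrease by one. So the path meets fewer than $p$ open bricks before reaching either the pole or a selected brick.

Suppose that it first reaches a selected brick, of level $t\ge 1$. Let $I$ consist of the bricks of level greater than $t$ and the closed bricks of level $t$. No brick of level less than $t$ is adjacent to $I$. Hence every neighbor of $I$ outside $I$ is open of level $t$, and so is selected. Since $B\in I$, we get $Y\subseteq I$. The rest of the path has levels below $t$ and never returns to $Y$. Thus $Y$ is not the root, and the hub reached is the parent of $Y$.

Now define a planar graph $\Gamma$. Start with the cells of all blocks and one additional row at each pole, joined along shared sides. Add a *corner vertex* wherever four cells meet, adjacent to these four cells. Contract each hole and each core to a single vertex, and delete corner vertices left with only one neighbor.

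For a piece $Y$, let $\Gamma_Y$ be the subgraph formed by the cells of $Y$, the rim cells next to $Y$, their corner vertices and the adjacent cores. Distinct pieces are at distance at least $W$. The graphs $\Gamma_Y$ therefore meet only in core vertices, along the tree described above. It suffices to decompose each $\Gamma_Y$.

Cells in equal or adjacent bricks of $Y$ are at distance $O(W)$ in $\Gamma_Y$. Consider a connected set of closed bricks. Each of them meets a hole, and holes meeting equal or adjacent bricks are at $\ell_\infty$-distance at most $8W$. So the set meets at most $h$ holes. As holes are contracted, its cells are within distance $O(hW)$ of each other in $\Gamma_Y$.

The initial part of the path considered above consists of fewer than $p$ open bricks and at most $p$ runs of closed bricks. Hence every vertex of $\Gamma_Y$ is within distance $O(phW)$ of the parent's core, or of the north pole if $Y$ is the root. A planar graph of radius $\rho$ has a tree decomposition of width at most $3\rho+1$, computable in polynomial time [20]. So $\Gamma$ has one of width $O(phW)$.

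In every bag, replace each corner vertex by its at most four neighbors. Then delete the holes and replace each core by its $k$ vertices $z_{H,i}$. Adjacent cells share a corner, so the result is a tree decomposition of $G'$. ∎

### 3.4 Solving the Relaxed Problem

A *relaxed solution* consists of disjoint sets $U_1,\dots,U_k$ of vertices of $G'$, each connected or empty, that together cover all cells of $G'$. The vertex $z_{H,i}$ has cost zero and may be used only by $U_i$.

Every assignment $C_1^*,\dots,C_k^*$ gives a relaxed solution of no larger cost: whenever $C_i^*$ meets the core of $H$, replace its cells in that core by $z_{H,i}$.

**Lemma 3.4.** *Given a tree decomposition of $G'$ of width $\tau$, a cheapest relaxed solution can be computed in time $(2k)^{O(\tau)}n^{O(k)}$.*

*Proof.* Guess one vertex of each nonempty $U_i$. Join these vertices to a new vertex $o$, and add $o$ to every bag. Call an edge *active* if it is incident with $o$ or its ends have the same color. The $k$ connectivity conditions now become one: $o$ and the colored vertices must be connected by active edges.

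We run the usual dynamic program for Steiner trees, recording colors as well. For each coloring of a bag, where a vertex $z_{H,i}$ may remain uncolored, the table holds weighted partitions of $o$ and the colored vertices of the bag. A partition records the connections made by a partial solution, and its weight is the cost of that solution.

Bodlaender, Cygan, Kratsch and Nederlof [3] prove the following. From any family $\mathcal A$ of weighted partitions of a $u$-element set, one can extract in time $|\mathcal A|2^{O(u)}$ a subfamily of size at most $2^{u-1}$ that preserves, for every partition $\sigma$, the minimum weight of a member whose join with $\sigma$ has a single class.

Whether a partial solution is completed by a given coloring of the remaining graph depends only on such a join. We may therefore apply this reduction after each step. A bag has at most $(k+1)^{\tau+1}$ colorings, which gives the running time. ∎

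Together with Lemma 3.3, this gives the running time of Theorem 3.1.

### 3.5 Reestablishing Disjointness

A relaxed solution may use every rim cell, so Lemma 3.2 does not apply yet. We create free cells by cutting branches. A branch may lead to many further hubs, and a path in a cluster may pass through arbitrarily many hubs. We therefore cut only at light edges, in the sense of Sleator and Tarjan [21].

**Lemma 3.5.** *From a relaxed solution $U_1,\dots,U_k$ one can compute in polynomial time a set $X'$ with $\nu(X')\le\varepsilon\nu(V)/2$ and disjoint sets $D_1,\dots,D_k$, each connected in $G$ or empty, such that $D_i$ contains every cell of $U_i\setminus X'$.*

*Proof.* Choose a rooted spanning tree $T_i$ of each nonempty $G'[U_i]$. It has at most $n$ vertices. A rim cell of $H$ is a *port* if it is joined to $z_{H,i}$ by an edge of some $T_i$. A port is *light* if it is a child of $z_{H,i}$ and its subtree has at most half as many vertices as that of $z_{H,i}$. Otherwise it is *heavy*.

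Each $z_{H,i}$ has at most two heavy ports, namely its parent and one child. So each hub has at most $2k$ heavy ports. Also, every cell lies in the subtrees of at most $\log_2n$ light ports, because the subtree size halves at each of them.

*Cutting.* Give each light port a *price* equal to the $\nu$-weight of the cells in its subtree. Give price zero to cells that are not ports. The prices sum to at most $\nu(V)\log_2n$.

Each end zone of each block in a hub has at least $L-2k$ cells that are not heavy ports. Mark the $q$ cheapest of them. Delete the subtree of every marked port, and let $X'$ be the set of deleted cells. The end zones are disjoint, so
$$\nu(X')\le\frac{q}{L-2k}\,\nu(V)\log_2n\le\frac\varepsilon2\,\nu(V).$$
What remains of $T_i$ is a tree $T_i'$ containing the root.

*Routing.* Make each port of $T'_i$ a terminal of color $i$. Wherever two blocks of one hub share a side, also make $k$ pairs of facing cells in the middle of that side terminals, one pair for each color. These additional cells belong to the core and lie outside the end zones. No marked cell is a terminal, so Lemma 3.2 applies to every block of every hub. All cells that it colors belong to cores.

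The blocks of a hub $H$ are connected through shared sides. Hence the color classes $i$ of these blocks together form one connected set $Z_{H,i}$, which contains all ports of $T_i'$ in $H$. Obtain $D_i$ from $T_i'$ by replacing each of its vertices $z_{H,i}$ by $Z_{H,i}$. These sets are connected and pairwise disjoint. ∎

*Proof of Theorem 3.1.* Apply Lemma 3.5 to a cheapest relaxed solution, and grow the sets $D_i$ into an assignment $C_1,\dots,C_k$. Let $X$ consist of $X'$ and all cores. Then $\nu(X)\le\varepsilon\nu(V)$ and $C_i\setminus X\subseteq U_i$. The cost outside $X$ is thus at most the relaxed optimum, which is at most the cost of any assignment. ∎

## 4 An Algorithm for Any Number of Clusters

Let $G$ now be the $N\times N$ grid with eight neighbors. We are given a list of labels, each label $S$ with profits $w_S:V\to\mathbb R_{\ge0}$. A *packing* consists of at most $k$ pairs $(S,T)$ whose sets $T$ are connected and pairwise disjoint. Labels may be repeated. The value of a packing is the sum of the profits $w_S(T)$.

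**Theorem 4.1.** *A randomized algorithm, running in time polynomial in $n$ and the number of labels, computes a packing whose expected value is at least an absolute constant times the optimum.*

*Proof of Theorem 2.5 from Theorem 4.1.* Translate $P$ so that $\mu=0$. Each subspace $S$ from Lemma 2.6 lies in a linear subspace $S^+$ of dimension $m'+1$, and the orthogonal projection onto $S^+$ satisfies $\|\Pi_{S^+}x\|^2\ge\|x\|^2-d(x,S)^2$. Fix an orthonormal basis of $S^+$. For each span $F$ of $m'$ basis vectors, create a label with $w_F(x)=\|\Pi_Fx\|^2$.

On any cluster, one of these labels retains a fraction $m'/(m'+1)\ge1/2$ of $\sum_x\|\Pi_{S^+}x\|^2$. The best packing therefore has value at least $(\operatorname{Var}(P)-(1+\varepsilon)\mathrm{OPT})/2$. Completing a packing does not decrease its value, and an empty packing may be replaced by any feasible clustering. Since $d(x,F)^2=\|x\|^2-w_F(x)$, the explained variance of the result is at least that value. ∎

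### 4.1 A Fractional Packing

Let $w_{\max}$ be the largest profit, which we may assume to be positive. Rounding profits down to multiples of $w_{\max}/(2n)$ loses at most half of the optimum. So we may assume that they are integers of size at most $2n$. Consider the following linear program, where $T$ ranges over nonempty *side-connected* sets:
$$\max\sum_{S,T}w_S(T)\,y_{S,T}\quad\text{s.t.}\quad\sum_{S,\;T\ni v}y_{S,T}\le1\ \ (v\in V),\qquad\sum_{S,T}y_{S,T}\le k,\qquad y\ge0 .$$
Adding the right neighbor of each cell, where it exists, makes a connected set side-connected. If we do this to all sets of a packing, each cell is used at most twice. So the LP value is at least half of the optimum.

**Lemma 4.2.** *A feasible solution with polynomial support and at least $1/9$ of the LP value can be computed in polynomial time.*

*Proof.* The dual has variables $\pi_v,\lambda\ge0$ and constraints $\pi(T)+\lambda\ge w_S(T)$. Give the edge between side-adjacent cells $u,v$ the length $\pi_u+\pi_v$. A spanning tree of $T$ then has length at most $4\pi(T)$, and at least $\pi(T)$ if $|T|\ge2$.

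Garg's algorithm [11] finds a tree with a prescribed root and at least a prescribed number of vertices whose length is at most twice the minimum. Attaching $(n+1)w_S(v)$ leaves to each $v$ by edges of length zero turns the vertex count into a profit quota. Run the algorithm for all labels, roots and quotas. For each pair $(S,T)$, some output $T'$ then satisfies $w_S(T')\ge w_S(T)$ and $\pi(T')\le8\pi(T)$. So we either find a violated dual constraint or certify that $(8\pi,\lambda)$ is feasible.

As in [4], we use this oracle in the ellipsoid method, with binary search on the dual objective. This produces polynomially many dual constraints that force the objective to be at least $1/9$ of the LP value. We then solve the primal restricted to the corresponding variables. ∎

### 4.2 Rounding on a Quadtree

Let $r=2\cdot240^2$. If $N<r$, use exhaustive search. Otherwise choose $D$ with $r\le N/2^D<2r$. For $t=0,\dots,D$, cut both axes at the coordinates $\lfloor jN/2^{D-t}\rfloor$. The resulting *boxes of level $t$* have side lengths in $[r2^t,2r2^t]$, and the boxes of all levels form a quadtree.

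Sample each pair $(S,T)$ independently with probability $\delta y_{S,T}$, where $\delta=1/(9000r^2)$. The *load* of a box of level $t$ is the number of sampled pairs such that $T$ meets the box and $|T|\ge2^t$. The box is *overloaded* if its load exceeds $2^t$.

**Algorithm 2: Rounding**

1. If more than $k$ pairs are sampled or the root box is overloaded, return the empty packing.
2. Starting at the root, split a box of positive level whenever none of its four children is overloaded. Call the final boxes *leaves*.
3. Discard a sampled pair $(S,T)$ if $T$ meets a leaf of some level $t$ with $2^t>|T|$. Give each remaining pair its own color.
4. For every two leaves that share a boundary segment, and every color whose set meets both, place two facing terminals on that segment.
5. Give each leaf of level $0$ entirely to the color that meets it, if any. In all other leaves, connect the terminals by Lemma 3.2.

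**Lemma 4.3.** *The nonempty color classes produced by Algorithm 2 form a packing.*

*Proof.* No leaf is overloaded, so after Step 3 at most $2^t$ colors meet a leaf of level $t$. In particular, at most one color meets a leaf of level $0$.

A segment shared by two leaves is a full side of the one with the smaller level $t$. It has at least $r2^t$ positions and must accommodate at most $2^t$ colors. We can therefore place its terminals at distinct even coordinates, avoiding the ends of the segment.

In a leaf of level $t\ge1$, apply Lemma 3.2 with $2^t$ colors, $q=240\cdot2^t$, $L=2q$ and $W=r2^t$. No two consecutive positions of an arm are terminals, so its hypothesis holds.

Thus each color is connected within each leaf. Since $T$ is side-connected, the leaves that it meets are connected through shared segments, and Step 4 joins its color across each of these segments. ∎

*Proof of Theorem 4.1.* A set counted in the load of a box of level $t$ has at least $2^t$ cells within distance $2^t$ of the box. There are at most $9r^24^t$ such cells, and each has LP capacity one. The expected load is therefore at most $9\delta r^22^t=2^t/1000$.

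Fix a pair $(S,T)$ and a cell $v\in T$, and condition on this pair being sampled. An overload at level $t$ requires at least $2^t$ other sampled pairs to be counted. By independence, this has probability at most
$$\frac{(2^t/1000)^{2^t}}{(2^t)!}\le\left(\frac e{1000}\right)^{2^t}.$$

The cell $v$ lies in a leaf of level $0$ unless the root, or a child of a box containing $v$, is overloaded. This concerns at most four boxes per level. If $2^t>|T|$, then $T$ meets at most four boxes of level $t$, and such a box is a leaf only if it has an overloaded child. This concerns at most sixteen further boxes per level. By Markov's inequality, at least $k$ other pairs are sampled with probability at most $\delta$.

Hence, with probability at least
$$1-\delta-20\sum_{t\ge0}(e/1000)^{2^t}\ge0.9,$$
the algorithm passes Step 1, the pair survives Step 3, and $v$ lies in a leaf of level $0$. Then $v$ receives the color of $(S,T)$. The expected value of the packing is thus at least $0.9\,\delta\sum_{S,T}w_S(T)y_{S,T}$. By Section 4.1, this is a constant fraction of the optimum. ∎

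## 5 Conclusion

On eight-neighbor grids with boundedly many holes per archipelago, connected subspace clustering with fixed $k$ and $m'$ can be solved almost optimally once an arbitrarily small fraction of the points is left out of the objective. Without this allowance, or without the grid, no finite factor is possible unless P = NP. On square grids, a constant fraction of the optimal explained variance can be recovered for any number of clusters, up to a small additive error.

Our routing lemma lets clusters cross at diagonal contacts, and we do not obtain these guarantees for output clusters that must be connected with four neighbors. Other questions left open here are whether the dependence on $h$ can be removed, whether $k$ and $\varepsilon$ can be moved out of the exponent, and whether hubs of practical size can improve existing heuristics.

## References

[1] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41, 1994.

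[2] J. Baligács, Y. Disser, A. E. Feldmann, A. Zych-Pawlewicz. A $(5/3+\varepsilon)$-approximation for tricolored non-crossing Euclidean TSP. arXiv:2402.13938.

[3] H. L. Bodlaender, M. Cygan, S. Kratsch, J. Nederlof. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Inf. Comput.* 243, 2015.

[4] R. Carr, S. Vempala. Randomized metarounding. *Random Struct. Algorithms* 20, 2002.

[5] K. Chatterjee, R. Rezvan, A. Vakilian. A configuration-LP framework for connected $k$-median clustering. arXiv:2608.28081.

[6] M. B. Cohen, C. Musco, C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. *Proc. SODA*, 2017.

[7] E. D. Demaine, J. Lynch, M. Rudoy, Y. Uno. Yin-Yang puzzles are NP-complete. arXiv:2106.15585.

[8] A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory Comput.* 2, 2006.

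[9] J. Eube, K. Luo, D. Reineccius, H. Röglin, M. Schmidt. Connected $k$-median with disjoint and non-disjoint clusters. *Proc. ESA*, 2025.

[10] J. Eube, H. Röglin. New algorithms and hardness results for connected clustering. arXiv:2511.19085.

[11] N. Garg. Saving an epsilon: a 2-approximation for the $k$-MST problem in graphs. *Proc. STOC*, 2005.

[12] R. Ge, M. Ester, B. J. Gao, Z. Hu, B. Bhattacharya, B. Ben-Moshe. Joint cluster analysis of attribute data and relationship data. *ACM TKDD* 2, 2008.

[13] J. Håstad. Some optimal inapproximability results. *J. ACM* 48, 2001.

[14] M. Henzinger, S. Leonardi. Scheduling multicasts on unit-capacity trees and meshes. *J. Comput. Syst. Sci.* 66, 2003.

[15] J. Hillebrand, J. Höckendorff, J. Kusche, K. Luo, H. Röglin, M. Schmidt, C. Sohler, B. Uebbing. Connected subspace clustering: hardness, a scalable heuristic, and an application to sea level geodesy. arXiv:2608.14215.

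[16] M. Inaba, N. Katoh, H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *Proc. SoCG*, 1994.

[17] P. N. Klein. A linear-time approximation scheme for TSP in undirected planar graphs with edge-weights. *SIAM J. Comput.* 37, 2008.

[18] J. Kleinberg, É. Tardos. Disjoint paths in densely embedded graphs. *Proc. FOCS*, 1995.

[19] D. E. Knuth. *The Art of Computer Programming*, Vol. 3, Section 5.3.4. Addison-Wesley, 2nd ed., 1998.

[20] N. Robertson, P. D. Seymour. Graph minors. III. Planar tree-width. *J. Combin. Theory Ser. B* 36, 1984.

[21] D. D. Sleator, R. E. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.* 26, 1983.

## A Theory

### A.1 Proof of Theorem 2.3

In both parts we produce instances with $\mathrm{OPT}=0$ in the positive case. An algorithm with a finite factor must then return a solution of cost zero.

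*Part (a).* The following problem is NP-complete [7, Theorem 2]. Given a full four-neighbor grid and disjoint vertex sets $A$ and $B$, decide whether the grid has a partition into connected sets $A'\supseteq A$ and $B'\supseteq B$. The instances constructed in [7] have $|A|,|B|\ge4$.

Map each vertex $(a,b)$ to the cell $(2(a+b),2(a-b))$, and each edge to the cell midway between its ends. In the eight-neighbor grid, these cells induce exactly the given grid with every edge subdivided once. Enclose them in a square, and call its remaining cells the *background*. The background contains all cells with odd coordinate sum. These are connected through diagonals, and every other cell is adjacent to one of them. So the background is connected.

In $\mathbb R^3$, let $\ell_1$ and $\ell_2$ be the first two coordinate axes, and let $\ell_3$ be a line disjoint from both. Give the cells of $A$ distinct nonzero points of $\ell_1$, those of $B$ distinct nonzero points of $\ell_2$, and the background cells distinct points of $\ell_3$. Put all other cells at the origin.

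A partition $A',B'$ gives a clustering of cost zero: put each edge cell with one of its ends, and take the background as the third cluster. Conversely, suppose that three clusters have cost zero. Each $\ell_i$ contains at least four distinct points, so two of them lie on one cluster's line, which then equals $\ell_i$. Hence one cluster is the background. The other two partition the subdivided grid into connected sets containing $A$ and $B$. Their original vertices form the required sets $A'$ and $B'$.

*Part (b).* Given $s$ sets of size four, it is NP-hard to distinguish the following cases [13]: some bipartition of the elements splits all sets, or every bipartition splits at most $0.9s$ of them. We may assume that $s\ge4$ and that every element belongs to a set.

Form a clique on the elements and put them at the origin. For each set, add two vertices adjacent to its four elements. Put one on $\ell_1$ and the other on $\ell_2$, using distinct nonzero points throughout. Then $n\le6s$. If all sets can be split, then $\mathrm{OPT}=0$.

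Suppose that a clustering has cost zero after ignoring at most $n/100\le0.06s$ points. At least three distinct nonzero points remain on each axis, so its two lines are the axes. For at least $0.94s$ sets, neither of the two added vertices is ignored. These two vertices lie in different clusters, and each has a neighbor in its own cluster. So the clustering splits at least $0.94s$ sets. ∎

### A.2 Proof of Lemma 2.6

We combine sampling of means [16] with ridge leverage score sampling [6]. Let $\eta=\varepsilon/10$, $s_0=\lceil1/\eta\rceil$ and $s=\lceil6m'^2/\eta^2\rceil$.

Enumerate all averages $\hat\mu$ of $s_0$ points of $P$, all sequences $x_1,\dots,x_s$ of points of $P$, and all integers $a_1,\dots,a_s\in\{1,\dots,n\}$, allowing repetitions. For each choice, list the affine subspace through $\hat\mu$ spanned by $m'$ leading eigenvectors of $\sum_j(x_j-\hat\mu)(x_j-\hat\mu)^T/a_j$. The list has the claimed size.

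Fix $C$, and let its best-fit subspace $S$ have cost $c$. The residuals of the points with respect to $S$ sum to zero. So the average $\hat\mu$ of $s_0$ independent uniform samples from $C$ satisfies $\mathbb E\,[\,|C|\,d(\hat\mu,S)^2]=c/s_0$. The translate of $S$ through $\hat\mu$ has cost $c+|C|\,d(\hat\mu,S)^2$, which is at most $(1+\eta)c$ for some outcome. Move the origin to this $\hat\mu$. If $m'=0$, we are done.

Let $M=\sum_{x\in C}xx^T$, let $\Pi$ project onto $m'$ leading eigenvectors of $M$, and put $c'=\langle M,I-\Pi\rangle\le(1+\eta)c$. If $c'=0$, then at most $m'$ points span $C$, and the list contains a subspace of cost zero. Otherwise set
$$\lambda=c'/m',\qquad \tau_x=x^T(M+\lambda I)^{-1}x<1,\qquad a_x=\lfloor n\tau_x\rfloor+1\le n .$$
Summing over the eigenvalues of $M$ gives $\sum_x\tau_x\le m'+c'/\lambda=2m'$. Hence $A=\sum_xa_x\le3m'n$.

Draw $s$ points of $C$ independently with probabilities $a_x/A$, and let $\hat M=\frac As\sum_jx_jx_j^T/a_{x_j}$. Then $\mathbb E\hat M=M$. With $R=(M+\lambda I)^{-1/2}$,
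$$\mathbb E\,\|R(\hat M-M)R\|_F^2\le\frac1s\sum_x\frac A{a_x}\tau_x^2\le\frac{6m'^2}{s}\le\eta^2 .$$
So for some outcome, $-\eta(M+\lambda I)\preceq\hat M-M\preceq\eta(M+\lambda I)$.

Let $\hat\Pi$ project onto the listed subspace for this outcome, and let $\hat c=\langle M,I-\hat\Pi\rangle$ be its cost. Let $Z$ project onto the sum of the ranges of $\Pi$ and $\hat\Pi$. Then $Z-\Pi$ and $Z-\hat\Pi$ are projections of rank at most $m'$. Since $\langle\hat M,\Pi-\hat\Pi\rangle\le0$,
$$\hat c-c'\le\langle M-\hat M,\,(Z-\hat\Pi)-(Z-\Pi)\rangle\le\eta(\hat c+\lambda m')+\eta(c'+\lambda m')=\eta(\hat c+3c').$$
Therefore $\hat c\le\frac{(1+3\eta)(1+\eta)}{1-\eta}\,c\le(1+\varepsilon)c$. ∎
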